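# Contraction properties of arbitrary priors in logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction theorems for high-dimensional logistic regression ask two things of a prior: enough mass near the truth, and exponentially little mass on non-sparse vectors. Shrinkage priors with default hyperpriors violate the second requirement. We show that it can be dropped for a large class of random designs. Suppose that the signal strength is of order one and that the prior gives mass $e^{-n\epsilon_n^2}$ to the $\epsilon_n$-ball around the truth. Then the ordinary posterior contracts at the rate $\sqrt{\epsilon_n}$, whatever the prior and however large the number $p$ of covariates. If the truth has $s_*$ non-zero entries, thresholded posterior draws contract at the rate $\epsilon_n+\sqrt{(s_*\log p)/n}$. For Gaussian designs with bounded signal strength $B$, we find the exact worst-case rate over priors: it is $\sqrt{\epsilon_n/B^3}$, and consistency can fail once $B^3\lesssim\epsilon_n$. Among all links, the probit is the only one for which prior mass does not imply consistency. Both phenomena occur for a Student prior with a half-Cauchy global scale.

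*Keywords:* Continuous shrinkage; Contraction rate; Logistic regression; Prior mass condition; Probit regression; Thresholding

## 1. Introduction

When a binary regression has more predictors than observations, a Bayesian analysis usually expresses sparsity through a point-mass prior or a continuous shrinkage prior. Examples of the latter are the horseshoe (Carvalho et al., 2010), normal-gamma (Griffin and Brown, 2010) and Dirichlet–Laplace priors (Bhattacharya et al., 2015). Each has a hyperparameter that governs sparsity, and it is commonly given a diffuse hyperprior. Posterior draws contain no exact zeros, so they are sparsified afterwards (Hahn and Carvalho, 2015; Song and Liang, 2017; Pal and Ghosal, 2024).

The general theory of Ghosal et al. (2000) combines a lower bound on the prior mass near the truth with an upper bound on the prior mass outside a set of small entropy. Prior mass alone gives weak consistency (Schwartz, 1965), but not strong consistency in general (Barron et al., 1999). It does suffice if the likelihood is raised to a power less than one (Walker and Hjort, 2001; Bhattacharya et al., 2019), but that changes the procedure. Hyperpriors on a global scale have been analysed by methods specific to the prior, for normal means and orthogonal designs (van der Pas et al., 2017; Song, 2020; Wakayama, 2026).

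In logistic regression, Atchadé (2017), Ray et al. (2020) and Jeong and Ghosal (2021) obtained the rate $\sqrt{(s_*\log p)/n}$ for point-mass priors, and Li and Lu (2026) proved a Bernstein–von Mises theorem. These papers penalize the model size exponentially. Wei and Ghosal (2020) obtained the same rate for continuous shrinkage priors and fixed designs. They require each coefficient to leave a tiny interval around zero with prior probability at most $p^{-1-\mu}$, and their proof needs $n\gtrsim s_*^2\log p$. The horseshoe in their simulations has a half-Cauchy global scale and falls outside these conditions. They also single out the choice of a thresholding method as an open problem.

We ask what the ordinary posterior does when nothing but prior mass is assumed. The answer is that it contracts, in every dimension, at the square root of the prior mass rate, and that thresholding restores the full rate. The square root cannot be improved. The result depends on the shape of the link and is false for the probit.

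The main step is to show that a bounded number of moments controls the distance to the true coefficient vector in any dimension. This is a quantitative form of the sequential identifiability that Bariletto et al. (2025) study in parametric models. In linear regression with known variance, the residual sum of squares plays this role and gives the testing rate $n^{-1/4}$ (Ingster et al., 2010). A binary response has no separate variance, and we use the curvature of the link instead. That latent normal noise is identified under the logit link and not under the probit is known from measurement error models (Küchenhoff, 1995). Our treatment of non-Gaussian designs borrows the energy increment argument of regularity lemmas (Lovász and Szegedy, 2007).

Section 2 states the contraction results, and Section 3 applies them to shrinkage priors. Section 4 gives lower bounds, and Section 5 concludes. The results of Section 2 are proved in the Appendix.

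## 2. Contraction results in logistic regression

We write $a\prec b$ or $b\succ a$ when $a/b\to0$, and $a\asymp b$ when the ratio is bounded away from zero and infinity. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

The data $D_n$ are $n$ independent copies $(X_i,Z_i)$ of $(X,Z)\in\mathbb R^p\times\{0,1\}$, where
$$\mathrm P(Z=1\mid X)=F(X^T\beta),\qquad F(t)=\frac{e^t}{1+e^t}.\tag{1}$$
The dimension $p$, the law of $X$, the true vector $\beta_*$ and the prior $\Pi$ may all change with $n$. The prior does not depend on the observed covariates. Probability and expectation under the truth are $\mathrm P^*$ and $\mathrm E^*$. Put
$$\Sigma=\mathrm EXX^T,\quad \|\beta\|_\Sigma^2=\beta^T\Sigma\beta,\quad T=X^T\beta_*,\quad B=\|\beta_*\|_\Sigma,\quad s_*=\|\beta_*\|_0 .$$
The only condition on the prior is that, for some $\epsilon_n\to0$ with $n\epsilon_n^2\to\infty$,
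$$\Pi(\|\beta-\beta_*\|_\Sigma\le\epsilon_n)\ge e^{-n\epsilon_n^2}.\tag{2}$$

Let $\mathcal H$ be the space of affine functions of $X$, with norm $\|U\|=(\mathrm EU^2)^{1/2}$. For constants $K\ge1$ and $\gamma>1$ we assume the following.

**(A1)** $B\le K$, and $\mathrm E\exp(|U/K|^\gamma)\le2$ for all $U\in\mathcal H$ with $\|U\|\le1$.

**(A2)** $\operatorname{Var}\sum_{k=1}^m\phi_k(V_k)\le Km$ for all centred orthonormal $V_1,\dots,V_m\in\mathcal H$ and all $C^2$ functions with $|\phi_k'|,|\phi_k''|\le1$.

**(A3)** Suppose that $U_n\in\mathcal H$ have bounded norms and that $(T,U_n)$ converges in law to $(T_\infty,U_\infty)$ along a subsequence. Then $T_\infty$ has a continuous, strictly increasing distribution function on $\mathbb R$. Moreover, if $U_\infty$ is a function of $T_\infty$, then it is an affine function of $T_\infty$.

Condition (A1) asks for tails lighter than exponential. Condition (A2) is a weak form of the Poincaré inequality. Condition (A3) says that the signal does not degenerate and that the covariates contain no nonlinear transform of the true predictor.

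By Lemma A.4, the conditions hold when $X=x_0+\Gamma\xi$ for an arbitrary vector $x_0$ and matrix $\Gamma$, $B$ is bounded, $\operatorname{Var}T$ is bounded away from zero, and the entries of $\xi$ are independent, standardized and satisfy one of the following.

- **(D1)** They have a fixed sub-Gaussian law with a bounded, everywhere positive density.
- **(D2)** They are uniformly sub-Gaussian, possibly discrete, and $\|\Gamma^T\beta_*\|_\infty\to0$.

In particular, Gaussian designs with any covariance are covered, with or without an intercept.

**Theorem 2.1.** *Assume (A1)–(A3). There is a constant $M$, not depending on the prior or on $\epsilon_n$, and there are constants $A_0,c_0>0$, depending only on $K$, such that the following holds for every prior satisfying (2) and all large $n$:*
$$\mathrm E^*\Pi\big(\|\beta-\beta_*\|_\Sigma>M\sqrt{\epsilon_n}\mid D_n\big)\le Me^{-c_0n\epsilon_n^2}.\tag{3}$$
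*Moreover, if $\mathcal U$ is a non-random set of vectors with $\|u\|_\Sigma\le1$ and $\log|\mathcal U|\le n$, then*
$$\mathrm E^*\Pi\Big(\max_{u\in\mathcal U}|u^T\Sigma(\beta-\beta_*)|>M\epsilon_n+A_0\sqrt{\tfrac{\log|\mathcal U|}{n}}\ \Big|\ D_n\Big)\le Me^{-c_0n\epsilon_n^2}.\tag{4}$$

The theorem has no condition on $p$, on sparsity or on eigenvalues. The prior need not be exchangeable, symmetric or log-concave.

By (4), any $e^{n\epsilon_n^2}$ normalized linear functionals contract together at the full rate $\epsilon_n$. The excess error allowed by (3) must therefore be spread over many small coordinates, and thresholding removes it. Define $\beta^\lambda_j=\beta_j1\{|\beta_j|>\lambda\}$.

**Theorem 2.2.** *Assume in addition that $\Sigma\succeq K^{-1}I$, $p\ge2$ and $\log p\prec n$. Let $\lambda\ge8\sqrt KA_0\sqrt{(\log p)/n}$. There is a constant $M'$ such that, with posterior probability tending to one in $\mathrm P^*$-probability,*
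$$\|\beta^\lambda-\beta_*\|_2\le M'\epsilon_n+2\lambda\sqrt{s_*},\qquad \#\{j:|\beta_j-\beta_{*j}|>\lambda\}\le(M'\epsilon_n/\lambda)^2.\tag{5}$$

The threshold does not depend on the prior or on $s_*$. The set in (5) contains every falsely selected variable and every missed variable with $|\beta_{*j}|>2\lambda$. Hence selection is exact if $\lambda>M'\epsilon_n$ and all non-zero coefficients exceed $2\lambda$ in absolute value.

For Gaussian designs we can let the signal vanish.

**Theorem 2.3.** *Let $X\sim\mathrm N(0,\Sigma)$ and $0<B\le K$. There are constants $c,M>0$ such that every prior satisfying (2) with $\epsilon_n\le cB^3$ has*
$$\mathrm E^*\Pi\big(\|\beta-\beta_*\|_\Sigma>M\sqrt{\epsilon_n/B^3}\mid D_n\big)\to0 .$$

Theorem 4.1 gives a matching lower bound. Thus, when the dimension is unrestricted, (2) guarantees consistency exactly when $B\succ\epsilon_n^{1/3}$.

The last result describes the role of the link. Write $\mathrm{KL}(\beta)$ for the Kullback–Leibler divergence from the true law of one observation to its law under $\beta$.

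**Theorem 2.4.** *Replace $F$ in (1) by any continuous, strictly increasing distribution function. The following statements are equivalent.*

*(a) For all centred Gaussian designs, all truths with $B\asymp1$, and all priors with $\Pi(\mathrm{KL}(\beta)\le\epsilon_n^2)\ge e^{-n\epsilon_n^2}$ for some $\epsilon_n\to0$, the posterior is consistent in $\|\cdot\|_\Sigma$.*

*(b) $F$ is not a probit link $\Phi(\cdot/\sigma)$, $\sigma>0$.*

## 3. Examples of shrinkage priors

Let the $\beta_j$ be independent with law $\pi_\alpha$ given a hyperparameter $\alpha$, which may be fixed or random. In this section we assume (A1)–(A3), $\Sigma\succeq K^{-1}I$, $\max_j\Sigma_{jj}\le K$, $p\ge n$ and $s_*\log p\prec n$. Then $E=\|\beta_*\|_\infty+1$ is bounded, and $s_*\ge1$ for large $n$.

**Theorem 3.1.** *Suppose that, for some constant $a$, the hyperprior gives probability at least $p^{-a}$ to the values of $\alpha$ for which*
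$$\pi_\alpha(|x|>p^{-2})\le p^{-1}\quad\text{and}\quad \pi_\alpha(dx)\ge p^{-a}dx\ \text{ on }[-E,E].\tag{6}$$
*Then the posterior contracts in $\ell_2$ at the rate $\{(s_*\log p)/n\}^{1/4}$. With $\lambda$ a sufficiently large multiple of $\sqrt{(\log p)/n}$, the posterior of $\beta^\lambda$ contracts at the rate $\sqrt{(s_*\log p)/n}$.*

**Proof.** If $\|\beta-\beta_*\|_\infty\le p^{-2}$, then $\|\beta-\beta_*\|_\Sigma\le\sqrt K\|\beta-\beta_*\|_1\le\sqrt K/p$. This event has prior probability at least
$$p^{-a}(1-1/p)^p\,p^{-(2+a)s_*}\ge p^{-Cs_*}.$$
So (2) holds with $\epsilon_n^2=C(s_*\log p)/n$, and Theorems 2.1 and 2.2 apply. ∎

The rest of the hyperprior is arbitrary. Almost all of its mass may lie on completely dense models.

### 3.1. Horseshoe and Student priors

Let $\beta_j=\alpha\xi_j$ with $\alpha\sim\mathrm C^+(0,1)$. Suppose that the density of $\xi_j$ is bounded below on $[-1,1]$ and is of order $|x|^{-1-\nu}$ for $|x|\ge1$. This covers the Student $t_\nu$ law, and the horseshoe with $\nu=1$ (Carvalho et al., 2010, Theorem 1).

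For small $\alpha$ we have $\pi_\alpha(|x|>p^{-2})\le C(\alpha p^2)^\nu$, and the density is at least $c\alpha^\nu$ on $[-E,E]$. Thus (6) holds for $\alpha\in[p^{-b},2p^{-b}]$ with any $b>2+1/\nu$. In particular, Theorem 3.1 covers the horseshoe used in the simulations of Wei and Ghosal (2020).

### 3.2. Dirichlet–Laplace and normal-gamma priors

Let $\beta_j$ be double exponential with scale $\psi_j$, or normal with variance $\psi_j$, where $\psi_j$ is gamma with shape $\alpha$ and fixed scale. Give $\alpha$ any density bounded below near zero.

For $\alpha\le1$ we have $\mathrm E(\beta_j^2\mid\alpha)\le C\alpha$ and $\mathrm P(1\le\psi_j\le2\mid\alpha)\ge c\alpha$. The first bound with Markov's inequality gives the first part of (6) for $\alpha\in[p^{-6},2p^{-6}]$. The second bound gives the second part.

### 3.3. Point-mass prior

Let $\pi_\alpha$ mix a point mass at zero with a fixed positive continuous slab of weight $\alpha$, and give $\alpha$ any fixed beta distribution. Then (6) holds for $\alpha\in[1/(2p),1/p]$.

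## 4. Lower bounds

Many small coefficients act on the response like latent noise. Let $N$ be standard normal and put
$$F_v(t)=\mathrm EF(t+\sqrt vN),\qquad f(v)=F_v'(0).$$
Let $\Lambda(\beta)$ be the likelihood ratio of $\beta$ to $\beta_*$, and put $Y_i=2Z_i-1$ and $T_i=X_i^T\beta_*$.

Until Example 4.1, $X\sim\mathrm N(0,I_p)$, $B\le K$, and $F$ is logistic or standard normal. Suppose that $\beta_*=(\theta_*,0)$ with $\theta_*\in\mathbb R^s$, and let $X_{iS}$ denote the first $s$ entries of $X_i$. For $\beta=(\theta,w)$ define
$$v=\|w\|_2^2,\quad d=\|w\|_4^2/v,\quad t_i=Y_i\theta^TX_{iS},\quad \Lambda_0=\prod_{i=1}^n\frac{F_v(t_i)}{F(Y_iT_i)}.$$
Let $\bar\Lambda$ be the average of $\Lambda$ over all sign changes of $w$, and let $\mathcal F$ be generated by $(X_{iS},Z_i)_{i\le n}$. The next lemma is a second moment calculation of the kind used by Ingster et al. (2010).

**Lemma 4.1.** *We have $\mathrm E^*(\Lambda\mid\mathcal F)=\Lambda_0$. Moreover, $\bar\Lambda/\Lambda_0\to1$ in probability along any sequence of parameters satisfying one of the following:*

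*(i) $F$ is logistic, $v\le1$ and $nvd\to0$;*

*(ii) $F=\Phi$, $\|\theta/\sqrt{1+v}-\theta_*\|_2\to0$ and $nd\to0$.*

**Proof.** Under $\mathrm P^*$ the last $p-s$ covariates are independent of $\mathcal F$, which gives the first claim.

For two independent sign changes $w',w''$, the corresponding linear forms are jointly normal with correlation $\varrho=w'^Tw''/v$. Put $\sigma_i^2=\operatorname{Var}_NF(t_i+\sqrt vN)/F_v(t_i)^2$. The Hermite expansion bounds each covariance by $|\varrho|$ times the variance, so
$$\mathrm E^*\{(\bar\Lambda/\Lambda_0)^2\mid\mathcal F\}\le\mathrm E_\varrho\exp\Big(|\varrho|\sum_i\sigma_i^2\Big).$$
Since $\varrho$ is a Rademacher sum with variance $d^2$, it suffices that $d\sum_i\sigma_i^2\to0$ in probability.

In case (i), the inequality $|\log F(t+x)-\log F(t)|\le|x|$ gives $\sigma_i^2\le Cv$. In case (ii), $\sigma_i^2\le1/\Phi(Y_ib^TX_{iS})$ with $b=\theta/\sqrt{1+v}$. This has mean $\sum_{y=\pm1}\mathrm E\{\Phi(yT_i)/\Phi(yb^TX_{iS})\}$, which is bounded because $0\le(\log\Phi)'(x)\le1+|x|$ and $\|b-\theta_*\|_2\to0$. ∎

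### 4.1. The worst-case rate

**Theorem 4.1.** *Consider model (1) with any $\beta_*$ such that $0\le B\le K$. Let $\epsilon_n\to0$ and $n\epsilon_n^2\to\infty$, put $r_n=\min\{1,\sqrt{\epsilon_n/B^3}\}$, and suppose that $p\succ n^2r_n^4$. There are a prior satisfying (2) and a constant $c>0$ such that*
$$\mathrm E^*\Pi(\|\beta-\beta_*\|_2\ge cr_n\mid D_n)\to1.$$

**Proof.** By rotation take $\beta_*=Be_1$. Let $v=c_1r_n^2$ for a small constant $c_1$, and let $a(v)=f(0)/f(v)$. Let $Q$ be uniform on the vectors with first entry $a(v)B$ and other entries $\pm\sqrt{v/(p-1)}$. Take
$$\Pi=e^{-n\epsilon_n^2}\delta_{\beta_*}+(1-e^{-n\epsilon_n^2})Q.$$
By Lemma 4.1,
$$\int\Lambda\,dQ=(1+o_P(1))\exp\sum_i\ell(Y_iT_i),\qquad \ell(t)=\log\frac{F_v(a(v)t)}{F(t)}.$$

The smooth function $F_v(a(v)t)-F(t)$ is odd in $t$, has zero derivative at $t=0$, and vanishes at $v=0$. Hence $|\ell(t)|\le Cv|t|^3$ for $|t|\le1$. Also $\partial_vF_v=F_v''/2$ and $|F_v''|\le F_v'\le F_v$, so $|\ell(t)|\le Cv|t|$ for $|t|\ge1$.

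Since $\mathrm E^*e^\ell=1$, both $-\mathrm E^*\ell=\mathrm E^*(e^\ell-1-\ell)$ and $\mathrm E^*\ell^2$ are at most
$$\mathrm E^*\ell^2e^{|\ell|}\le Cv^2B^6\le Cc_1^2\epsilon_n^2.$$
For small $c_1$, Chebyshev's inequality gives $\sum_i\ell(Y_iT_i)\ge-n\epsilon_n^2/2$ with probability tending to one. The posterior odds of $Q$ against $\beta_*$ therefore tend to infinity. Every point in the support of $Q$ is at distance at least $\sqrt v$ from $\beta_*$. ∎

### 4.2. The Student prior with a half-Cauchy scale

Bhattacharya et al. (2016) showed that some light-tailed shrinkage priors are suboptimal for normal means. The next theorem shows that a standard heavy-tailed prior nearly attains the worst-case rate.

**Theorem 4.2.** *Fix $s\ge1$ and a vector $\theta_*\in\mathbb R^s$ with non-zero entries. Let $\beta_j=\alpha\xi_j$, where $\alpha\sim\mathrm C^+(0,1)$ and the $\xi_j$ are independent $t_\nu$ variables with $\nu>2$. Fix $m\in(2,\nu)$ with $m\le4$, and put $q=2-4/m$. Assume $\log p\prec n$, and let $\delta_n\to0$.*

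*(a) In the logistic model, if $p^q\succ n$, then $\mathrm E^*\Pi(\|\beta-\beta_*\|_2\le\delta_nn^{-1/4}\mid D_n)\to0$.*

*(b) In the probit model, if $p^q\succ n^2$, then $\mathrm E^*\Pi(\min_{j\le s}|\beta_j|\le\delta_n\sqrt p\mid D_n)\to0$.*

In case (a), Theorem 3.1 gives the rate $\{(\log p)/n\}^{1/4}$ before thresholding and $\{(\log p)/n\}^{1/2}$ after it. So for polynomial $p$, thresholding changes the exponent of the rate. In case (b), even the posterior of the true non-zero coefficients diverges.

**Proof.** Put $\rho=\|w\|_2$ and $b=\theta/\sqrt{1+\rho^2}$. Let $\rho_n=n^{-1/4}$ in case (a) and $\rho_n=\sqrt p$ in case (b).

*The prior.* Let $\chi^2=\sum_{j>s}\xi_j^2$, so that $\alpha=\rho/\chi$. The $t_\nu$ density is at most $C|x|^{-1-\nu}$, with a matching lower bound for $|x|\ge1$. Given $(\xi_j)_{j>s}$, the density of $(b,\rho)$ is therefore at most
$$C\chi^{-1-\nu s}k(\rho)\prod_{j\le s}|b_j|^{-1-\nu},\qquad k(\rho)=\Big(\frac{\rho^2}{1+\rho^2}\Big)^{\nu s/2}.\tag{7}$$
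A matching lower bound holds when $\chi^2\asymp p$, $\rho\le\rho_n$ and $b$ is near $\theta_*$.

Jensen's inequality, applied to blocks of the $\xi_j$ of a fixed length exceeding $1+\nu s$, gives $\mathrm E\chi^{-1-\nu s}\le Cp^{-(1+\nu s)/2}$. The event
$$\mathcal E=\Big\{p/2\le\chi^2\le Cp,\ \sum_{j>s}|\xi_j|^m\le Cp\Big\}$$
has prior probability tending to one, and on it $d^2\le Cp^{-q}$.

*The reduced likelihood.* Regard $\log\Lambda_0$ as a function of $(b,v)$. It is concave in $b$, because $F_v$ is log-concave. In case (b) it does not depend on $v$, and in case (a) we only need $v\le n^{-1/2}$.

It is a smooth parametric log-likelihood ratio, so its gradient at $(\theta_*,0)$ is $O_P(\sqrt n)$. By the uniform law of large numbers, its Hessian near that point is $O_P(n)$, and the $b$-block is below $-cnI$ with probability tending to one. Taylor's formula and concavity give, uniformly in $\rho\le\rho_n$,
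$$\log\Lambda_0\le O_P(1)-cn\min\{\|b-\theta_*\|_2^2,1\},\qquad \inf_{\|b-\theta_*\|_2\le n^{-1/2}}\log\Lambda_0\ge-O_P(1).\tag{8}$$

*Comparison.* Put $I_n=p^{-(1+\nu s)/2}n^{-s/2}\int_0^{\rho_n}k(\rho)\,d\rho$, and note that $I_n\ge p^{-C}$. Since $k$ is increasing, the conditional Markov inequality with (7) and (8) gives
$$\int_{\rho\le\delta_n\rho_n}\Lambda\,d\Pi=O_P(\delta_nI_n+e^{-cn})=o_P(I_n).$$

The set $\mathcal A=\mathcal E\cap\{\rho\le\rho_n,\|b-\theta_*\|_2\le n^{-1/2}\}$ has prior mass at least $cI_n$ and is invariant under sign changes of $w$. Lemma 4.1 holds along every sequence in $\mathcal A$, so $\mathrm E^*\min(\bar\Lambda/\Lambda_0,1)\to1$ uniformly on $\mathcal A$. Hence
$$\int\Lambda\,d\Pi\ge\inf_{\mathcal A}\Lambda_0\int_{\mathcal A}\min(\bar\Lambda/\Lambda_0,1)\,d\Pi\ge e^{-O_P(1)}I_n .$$
Thus $\Pi(\rho\le\delta_n\rho_n\mid D_n)\to0$ in probability, which proves (a).

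In case (b), (8) holds for all $\rho$, so the same comparison shows that the posterior of $b$ concentrates at $\theta_*$. The claim follows from $|\beta_j|\ge|b_j|\rho$. ∎

### 4.3. Covariates with exponential tails

**Example 4.1.** Theorem 2.1 is false with $\gamma=1$. Let $p=3^n$ and $\beta_*=e_1$. Take independent covariates, the first standard normal and the others with characteristic function $1/\cosh u$. The latter law is a rescaled bridge distribution of Wang and Louis (2003). Conditions (A1)–(A3) hold with $\gamma=1$; the proof of (A2) in Lemma A.4 needs only fourth moments.

The logistic characteristic function $\varphi(u)=\pi u/\sinh\pi u$ satisfies $\varphi(u)/\cosh\pi u=\varphi(2u)$. Therefore $\mathrm EF(2t+\pi e_j^TX)=F(t)$ for $j\ge2$.

Put prior mass $1/n$ on $\beta_*$, and spread the rest uniformly over the points $2e_1+\pi e_j$, $j\ge2$. Given the first covariate and the responses, the likelihood ratios of these points are independent with mean one. Their unconditional second moments are at most $2^n$, so their average tends to one in probability. The posterior mass of $\beta_*$ then tends to zero, although (2) holds with $\epsilon_n^2=(\log n)/n$.

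## 5. Conclusion

For the designs considered here, prior mass near the truth is enough for the ordinary logistic posterior to contract. One threshold, the same for all priors, then recovers the rate of point-mass priors. The square root in (3), the signal threshold $\epsilon_n^{1/3}$, the condition $\gamma>1$ and the exclusion of the probit are all necessary.

The results concern random designs and bounded signal strength. The constant $M$ comes from a compactness argument and is not explicit, although it does not enter the threshold. The rate $\sqrt{\epsilon_n}$ is a worst case over priors, and we do not claim that it is the exact rate of the unthresholded horseshoe.

## Appendix. Proofs of Theorems 2.1–2.4

For a function $g$ of $X$, put
$$m_g(\beta)=\mathrm E\big[g(X)\{F(X^T\beta)-F(T)\}\big].$$
Let $\|\cdot\|_{\psi_1}$ be the sub-exponential norm. By (A1), this norm and every fixed $L_r$ norm are bounded on $\mathcal H$ by a multiple of $\|\cdot\|$.

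We use Bernstein's inequality in the following form (Vershynin, 2018, Section 2.8). The average of $n$ independent variables with $\psi_1$ norm at most $b$ deviates from its mean by more than $x$ with probability at most $2\exp\{-cn\min(x^2/b^2,x/b)\}$.

The first lemma is Schwartz's argument with rates.

**Lemma A.1.** *Assume (A1) and (2). Let $\mathcal G$ be a set of functions with $\|g\|_{\psi_1}\le b$ and $\log|\mathcal G|\le n$. Put $\delta^2=\epsilon_n^2+(\log|\mathcal G|)/n$. For constants $C,c_0$ depending only on $K$ and all large $n$,*
$$\mathrm E^*\Pi\Big(\max_{g\in\mathcal G}|m_g(\beta)|>Cb\delta\ \Big|\ D_n\Big)\le6e^{-c_0n\epsilon_n^2}.$$

**Proof.** With $W=X^T(\beta-\beta_*)$, the log-likelihood ratio of one observation is bounded in absolute value by $|W|$ and has mean at least $-\|W\|^2/8$. Average it over the prior conditioned on the ball in (2). The average has $\psi_1$ norm at most $C\epsilon_n$ and mean at least $-\epsilon_n^2/8$. Jensen's and Bernstein's inequalities give
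$$\mathrm P^*\Big(\int\Lambda\,d\Pi<e^{-3n\epsilon_n^2}\Big)\le2e^{-c_0n\epsilon_n^2}.\tag{9}$$

Under $\beta$, the statistic $\hat m_g=n^{-1}\sum_ig(X_i)\{Z_i-F(T_i)\}$ has mean $m_g(\beta)$. For large $C$, it deviates from this mean by more than $Cb\delta/2$ with probability at most $2e^{-4n\delta^2}$, for every $\beta$.

Let $\phi$ be the test that rejects when $\max_g|\hat m_g|>Cb\delta/2$, and let $\mathcal B$ be the set in the statement. The type I error of $\phi$, and its type II error on $\mathcal B$, are at most $2e^{-4n\epsilon_n^2}$. By Fubini's theorem, $\mathrm E^*(1-\phi)\int_{\mathcal B}\Lambda\,d\Pi\le2e^{-4n\epsilon_n^2}$. Together with (9) this proves the lemma. ∎

For complex variables we write $\operatorname{Cov}(\zeta,\zeta')=\mathrm E\zeta\zeta'-\mathrm E\zeta\,\mathrm E\zeta'$.

**Lemma A.2.** *Assume (A2). Let $\zeta$ be a square integrable complex function of $X$, and let $R\ge1$ and $\eta>0$. There is a subspace $\mathcal L\subset\mathcal H$, containing the constants and of dimension at most $1+2KR^4\mathrm E|\zeta|^2/\eta^2$, such that*
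$$|\operatorname{Cov}(\zeta,e^{iW})|\le\eta\quad\text{for all }W\in\mathcal H\text{ with }W\perp\mathcal L,\ \|W\|\le R.$$

**Proof.** For as long as possible, choose $W_1,W_2,\dots$ of norm at most $R$ that violate the inequality, each orthogonal to the constants and to its predecessors. After $m$ steps, for suitable phases $t_k$,
$$m\eta\le\Big|\operatorname{Cov}\Big(\zeta,\sum_{k\le m}e^{i(t_k+W_k)}\Big)\Big|\le(\mathrm E|\zeta|^2)^{1/2}(2KR^4m)^{1/2}.$$
The last step applies (A2) to the real and imaginary parts, divided by $R^2$. So the process stops within the stated number of steps. Let $\mathcal L$ be spanned by $1$ and the $W_k$. ∎

The next lemma is the main step.

**Lemma A.3.** *Assume (A1)–(A3). There is a constant $D$ and, for each large $n$, a set $\mathcal G$ of at most $D$ functions with $\|g\|_{\psi_1}\le D$ such that*
$$\min\{\|\beta-\beta_*\|_\Sigma^2,1\}\le D\max_{g\in\mathcal G}|m_g(\beta)|\qquad\text{for all }\beta\in\mathbb R^p.\tag{10}$$

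**Proof.** *Step 1: linear functionals.* Put $\langle U,V\rangle_*=\mathrm E\{F'(T)UV\}$. For a unit vector $U\in\mathcal H$, the Cauchy–Schwarz inequality gives $\mathrm EU^21\{|T|>t\}\le1/2$ with $t=t(K)$. Hence $\langle U,U\rangle_*\ge F'(t)/2$, and the two inner products are equivalent on $\mathcal H$.

For each $V\in\mathcal H$ with $\|V\|\le1$ there is therefore $\tilde V\in\mathcal H$, with $\|\tilde V\|\le C$, such that $\langle\tilde V,W\rangle_*=\mathrm EVW$ for all $W\in\mathcal H$. Taylor's formula gives
$$|m_{\tilde V}(\beta)-\mathrm EVW|\le C\|W\|^2,\qquad W=X^T(\beta-\beta_*).\tag{11}$$
The constants in this step depend only on $K$.

*Step 2: vectors near the truth.* Let $h=1-2F$, so that $F''=F'h$. Let $H$ be the projection of $h(T)$ on $\mathcal H$ with respect to $\langle\cdot,\cdot\rangle_*$. Its norm is bounded. Put
$$g_0=h(T)-H,\qquad \zeta=F''(T)g_0,\qquad\Delta=\mathrm E\zeta=\langle g_0,g_0\rangle_*.$$
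Then $\liminf\Delta>0$. Otherwise some limit $(T_\infty,H_\infty)$ would satisfy $H_\infty=h(T_\infty)$, which contradicts (A3).

Since $\langle g_0,W\rangle_*=0$, the linear term in Taylor's formula vanishes, and
$$m_{g_0}(\beta)=\tfrac12\mathrm E\zeta W^2+O(\|W\|^3).\tag{12}$$

For a unit vector $V\in\mathcal H$, the inequality $|V^2-2t^{-2}(1-\cos tV)|\le t^2V^4/12$ gives
$$|\operatorname{Cov}(\zeta,V^2)|\le2t^{-2}|\operatorname{Cov}(\zeta,e^{itV})|+Ct^2.$$
Fix a small $t$ and apply Lemma A.2 with a small $\eta$. This yields a subspace $\mathcal L$ of bounded dimension such that $\mathrm E\zeta V^2\ge\Delta/2$ for all unit $V\perp\mathcal L$.

Let $\mathcal G_1$ consist of $g_0$ and the functions $\tilde V$, with $V$ running through an orthonormal basis of $\mathcal L$. Put $\Psi=\max_{g\in\mathcal G_1}|m_g(\beta)|$. By (11), the projection $W_1$ of $W$ on $\mathcal L$ satisfies $\|W_1\|\le C(\Psi+\|W\|^2)$. Also
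$$\mathrm E\zeta W^2\ge\tfrac\Delta2\|W\|^2-C\|W_1\|\,\|W\|.$$
Now (12) gives
$$\Psi\ge\tfrac\Delta4\|W\|^2-C\|W\|\Psi-C\|W\|^3 .$$
Hence there is $\delta>0$ such that $\|W\|^2\le C\Psi$ whenever $\|W\|\le\delta$.

*Step 3: test functions for distant vectors.* Steps 3 and 4 use only that $F$ is a continuous, strictly increasing distribution function.

For an integer $L$, construct subspaces $\mathcal L_0\subset\dots\subset\mathcal L_L$ of $\mathcal H$, starting from $\mathcal L_0=\operatorname{span}(1,T)$. Given $\mathcal L_l$, let $\mathcal N_l$ be a minimal $1/L$-net of its ball of radius $L$. For each $S\in\mathcal N_l$, apply Lemma A.2 with $\zeta=e^{iS}$, $R=L$ and $\eta=1/L$. Let $\mathcal L_{l+1}$ be the sum of $\mathcal L_l$ and the resulting subspaces.

Let $\mathcal G_{2,L}$ consist of $\cos S$ and $\sin S$ for $S\in\bigcup_{l<L}\mathcal N_l$. Its size is bounded in terms of $K$ and $L$ alone. We claim that for every $\delta>0$ there is an $L$ such that
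$$n\ge L,\quad\|\beta-\beta_*\|_\Sigma\ge\delta\quad\Longrightarrow\quad\max_{g\in\mathcal G_{2,L}}|m_g(\beta)|>1/L.\tag{13}$$
Together with Step 2, this proves (10) for $\mathcal G=\mathcal G_1\cup\mathcal G_{2,L}$.

*Step 4: a limiting equation.* Suppose that (13) fails for every $L$, at some $n_L\ge L$ and $U_L=X^T\beta_L$. Write $U_L=r_L\bar U_L$ with $r_L\ge0$ and $\|\bar U_L\|=1$. The projections of $\bar U_L$ on the $L$ spaces $\mathcal L_{l+1}\ominus\mathcal L_l$ have squared norms summing to at most one. So for some $l<L$,
$$\bar U_L=A_L+e_L+W_L,\qquad A_L\in\mathcal L_l,\quad\|e_L\|^2\le1/L,\quad W_L\perp\mathcal L_{l+1},$$
where the three terms are orthogonal.

Along a subsequence, $r_L\to r\in[0,\infty]$ and $(T,A_L,W_L,F(U_L))$ converges in law to some $(T_\infty,A,W,Q)$. By (A1), $\mathrm EW=0$, $\mathrm E(A+W)^2=1$, and $W$ has finite exponential moments of all orders.

Fix real $x,y,z$. For large $L$, the form $S=xT+yA_L$ is within $1/L$ of a point of $\mathcal N_l$. Therefore
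$$|\operatorname{Cov}(e^{iS},e^{izW_L})|\le3/L,\qquad|\mathrm Ee^{iS}\{F(U_L)-F(T)\}|\le3/L.$$
Passing to the limit and using the uniqueness of Fourier transforms, we find that $W$ is independent of $(T_\infty,A)$ and that
$$\mathrm E(Q\mid T_\infty,A)=F(T_\infty).$$

If $r<\infty$, then $Q=F(r(A+W))$. This excludes $r=0$, because $T_\infty$ is not constant. If $r=\infty$, then $1\{A+W>0\}\le Q\le1\{A+W\ge0\}$.

Let $\omega$ have distribution function $F$ and be independent of $W$. Let $G$ be the distribution function of $\omega/r-W$, with $\omega/\infty=0$. In both cases we obtain
$$G(A-)\le F(T_\infty)\le G(A).$$
The variable $F(T_\infty)$ has no atoms, and $G$ has a unique quantile at all but countably many levels. Hence $A=G^{-1}(F(T_\infty))$ almost surely.

By (A3), $A=a_0+aT_\infty$ for some constants $a_0,a$. The monotone function $G^{-1}\circ F$ then agrees with $t\mapsto a_0+at$ on a dense set, and so everywhere. Evaluating it at $\omega$ gives
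$$\omega/r-W\overset d=a_0+a\omega.\tag{14}$$
Here $a>0$, since $a=0$ would force $r=\infty$ and $W=-a_0=-A$, contradicting $\mathrm E(A+W)^2=1$.

*Step 5: the logistic link.* For logistic $\omega$, $\mathrm Ee^{u\omega}$ is finite exactly when $|u|<1$, while $\mathrm Ee^{uW}$ is always finite. Comparing the two sides of (14) gives $r=1/a<\infty$. Comparing variances and means then gives $W=0$ and $a_0=0$.

Thus $r(A+W)=T_\infty$. By uniform integrability, $\|U_L-T\|\to0$ along the subsequence. This contradicts $\|U_L-T\|\ge\delta$ and proves (13). ∎

**Proof of Theorem 2.1.** Apply Lemma A.1 to the set $\mathcal G$ of Lemma A.3. Since $n\epsilon_n^2\to\infty$, we have $\max_g|m_g(\beta)|\le C\epsilon_n$ outside a set of expected posterior mass at most $6e^{-c_0n\epsilon_n^2}$. By (10) this gives (3).

For (4), apply Lemma A.1 to the functions $\tilde V$ with $V=X^Tu$, $u\in\mathcal U$. Here $\mathrm EVW=u^T\Sigma(\beta-\beta_*)$, and by (3) the error term in (11) is $O(\epsilon_n)$. Enlarging $M$ completes the proof. ∎

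**Proof of Theorem 2.2.** Put $w=\beta-\beta_*$ and $\|w\|_{(k)}=\max_{|J|\le k}\|w_J\|_2$. Taking $1/2$-nets of coordinate spheres gives at most $(5p)^k$ unit vectors $e$ such that $\|w\|_{(k)}\le2\max_e|e^Tw|$ for every $w$. The vectors $u=\Sigma^{-1}e/\sqrt K$ satisfy $\|u\|_\Sigma\le1$, and $\log(5p)\le4\log p$.

If $k\log p\prec n$, then (4) shows that, with posterior probability tending to one,
$$\|w\|_{(k)}\le M_1\epsilon_n+4\sqrt KA_0\sqrt{(k\log p)/n},\qquad M_1=2\sqrt KM.\tag{15}$$
Take $k=\lceil4M_1^2\epsilon_n^2/\lambda^2\rceil$, which satisfies $k\log p\prec n$. Then (15) gives $\|w\|_{(k)}\le\lambda\sqrt k$.

Hence $J=\{j:|w_j|>\lambda\}$ has at most $k-1\le4M_1^2\epsilon_n^2/\lambda^2$ elements. If $J$ is not empty, then $k\ge2$ and $\|w_J\|_2^2\le\lambda^2k\le8M_1^2\epsilon_n^2$. Finally,
$$|\beta_j^\lambda-\beta_{*j}|\le|w_j|1\{j\in J\}+2\lambda1\{\beta_{*j}\ne0\}.$$
This proves (5) with $M'=3M_1$. ∎

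**Proof of Theorem 2.3.** For any fixed $B_1>0$, Theorem 2.1 covers the indices $n$ with $B\ge B_1$. So assume $B\le B_1$, where $B_1$ is small.

Put $N=T/B$ and write $X^T\beta=bN+\sqrt vN'$, with $N'$ an independent standard normal variable. Then $\|\beta-\beta_*\|_\Sigma^2=(b-B)^2+v$. With $F_v$ and $f$ as in Section 4, define
$$H_v(y)=F_v(y/f(v)),\qquad x=f(v)b,\qquad x_*=f(0)B=B/4,\qquad\bar v=\min(v,1).$$
Then $\mathrm E\{F(X^T\beta)\mid N\}=H_v(xN)$ and $F(T)=H_0(x_*N)$.

The density $F_v'$ has characteristic function $e^{-vu^2/2}\pi u/\sinh\pi u$. Fourier inversion gives $f(v)\asymp(1+v)^{-1/2}$ and $|F_v^{(5)}|\le C(1+v)^{-5/2}$, so $|H_v^{(5)}|\le C$ for all $v$. It also gives $|\partial_vH_v^{(5)}(y)|\le C(1+|y|)$ for $v\le1$. Since $H_v-1/2$ is odd,
$$H_v(y)=\tfrac12+y-\kappa(v)y^3/6+R_v(y),\qquad\kappa=-2f'/f^3,$$
where $|R_v'(y)|\le Cy^4$ and $|R_v(y)-R_0(y)|\le C\bar v|y|^5(1+|y|)$.

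The logistic law is a scale mixture of normal laws (Andrews and Mallows, 1974). Thus $f(v)=(2\pi)^{-1/2}\mathrm E(\Omega+v)^{-1/2}$ for a non-degenerate $\Omega>0$. This gives $\kappa>0$ and, by the Cauchy–Schwarz inequality, $ff''>3f'^2$. Hence $\kappa'=-2(ff''-3f'^2)/f^4<0$ on $[0,\infty)$, and so
$$\kappa(0)-\kappa(v)\asymp\bar v .$$

Take $g_1=N$ and $g_2=6(N-\sqrt e\sin N)$, so that $\mathrm Eg_2N=0$ and $\mathrm Eg_2N^3=6$. Put $\Psi=\max(|m_{g_1}|,|m_{g_2}|)$, and suppose that $\Psi\le c_1B^3$ with $c_1\le1$.

The map $x\mapsto\mathrm ENH_v(xN)$ is odd and increasing, and it equals $x+O(|x|^3)$ near zero, uniformly in $v$. For small $B_1$ this forces $|x|\le B$. The expansion of $H_v$ then yields
$$m_{g_1}=x-x_*+O(B^2|x-x_*|+B^3\bar v),$$
$$m_{g_2}=\{\kappa(0)-\kappa(v)\}x_*^3+O(B^2|x-x_*|+B^5\bar v).$$
For small $B_1$, these relations give $|x-x_*|+B^3\bar v\le C\Psi$.

If $c_1$ is small, then $v<1$ and $|b-B|\le C(|x-x_*|+Bv)\le C\Psi/B^2$. Therefore $(b-B)^2+v\le C\Psi/B^3$. By Lemma A.1, $\Psi\le C\epsilon_n$ with posterior probability tending to one, and $C\epsilon_n\le c_1B^3$ if the constant $c$ in the theorem is small. ∎

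**Proof of Theorem 2.4.** Assume (b), and repeat Steps 3 and 4 of Lemma A.3. Now $W$ is centred normal, and $a_0=0$ because $A$ and $T_\infty$ are centred. If $r=\infty$, then (14) makes $F$ a probit link, which is excluded. So $r<\infty$, and the characteristic function $\varphi$ of $F$ satisfies
$$\varphi(\rho u)=\varphi(u)e^{-\sigma^2u^2/2},\qquad\rho=ar,\quad\sigma^2=\operatorname{Var}(rW).$$
If $\rho\ne1$, iterating towards $u=0$ gives $\varphi(u)=\exp\{-\sigma^2u^2/(2\rho^2-2)\}$. For a continuous $F$ this again means a probit link. Hence $\rho=1$ and $W=0$, and (13) follows as in Step 5.

By (13) and Hoeffding's inequality, for each $\delta>0$ there are tests of $\beta_*$ against $\{\|\beta-\beta_*\|_\Sigma\ge\delta\}$ with errors at most $Ce^{-cn}$. By Pinsker's inequality, the log-likelihood ratio of one observation has absolute mean at most $\mathrm{KL}+\sqrt{2\mathrm{KL}}$. Jensen's and Markov's inequalities therefore give $\log\int\Lambda\,d\Pi\ge-o_P(n)$. Consistency follows as in Lemma A.1.

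Conversely, let $F$ be a probit link. By rescaling we may take $F=\Phi$. Since $0<(-\log\Phi)''<1$, we have $\mathrm{KL}(\beta)\le\|\beta-\beta_*\|_\Sigma^2/2$. By the prior mass calculation in Section 3, the prior in Theorem 4.2(b) satisfies the condition in (a). Its posterior is inconsistent, so (a) fails. ∎

**Lemma A.4.** *The designs (D1) and (D2) satisfy (A1)–(A3).*

**Proof.** Sums of independent sub-Gaussian variables are sub-Gaussian, which gives (A1) with $\gamma=2$.

For (A2), write $V_k=v_k^T\xi$ with orthonormal vectors $v_k$. Put $G(\xi)=\sum_k\phi_k(v_k^T\xi)$ and $h_j=\sum_kv_{kj}^2$. Then $\|\nabla G\|_2^2\le m$, $|\partial_j^2G|\le h_j\le1$ and $\sum_jh_j=m$. Let $\xi^{(j)}$ be $\xi$ with its $j$th entry set to zero. Taylor's formula gives
$$|G(\xi)-G(\xi^{(j)})|\le|\xi_j||\partial_jG(\xi^{(j)})|+h_j\xi_j^2/2,\qquad|\partial_jG(\xi^{(j)})|\le|\partial_jG(\xi)|+h_j|\xi_j|.$$
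Since $\xi_j$ is independent of $\xi^{(j)}$, the Efron–Stein inequality yields
$$\operatorname{Var}G\le\sum_j\{4\mathrm E(\partial_jG)^2+Ch_j^2\}\le Cm.$$

For (A3), put $\theta=\Gamma^T\beta_*$. After removing from $U_n$ its projection on $\operatorname{span}(1,T)$, it suffices to check the law of $T_\infty$ and to show that no limit of $V=v^T\xi$, with $\|v\|_2=1$ and $v\perp\theta$, is a function of $T_\infty$.

Under (D2), let $J=\{j:v_j^2>\|\theta\|_\infty\}$. Then $\sum_{j\in J}\theta_j^2\le\|\theta\|_\infty\to0$. By Lindeberg's theorem, the parts of $T$ and $V$ outside $J$ are asymptotically jointly normal and uncorrelated. They are also independent of the part of $V$ in $J$. So $T_\infty$ is non-degenerate normal, and $V_\infty$ is independent of it with variance one.

Under (D1), pass to a subsequence along which $\|\theta\|_\infty$ converges. If the limit is zero, the preceding argument applies. Otherwise $T_\infty$ has an independent summand with a positive density, so its distribution function is continuous and strictly increasing. By Rudelson and Vershynin (2015, Theorem 1.1), if independent coordinates have densities bounded by $K_0$, every two-dimensional orthogonal projection has density bounded by $CK_0^2$. Hence $(T_\infty,V_\infty)$ has a density, and its law is not carried by a graph. ∎
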